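# A sharp runtime lower bound for a scale-invariant evolution strategy with small populations on the Rastrigin function

Claude

*Autonomous unpublished manuscript*

**Abstract.** The $(\mu/\mu_I,\lambda)$-ES with constant normalized mutation strength $\sigma^*$ is analyzed on the $N$-dimensional Rastrigin function without neglecting fluctuations. The function is assumed to be multimodal with nondegenerate critical points. The truncation ratio is fixed, $\mu=o(\sqrt N)$, and $\sigma^*$ is a fixed fraction $\gamma<1$ of the value at which progress on the sphere vanishes. From every initial point at distance $\Omega(\sqrt N)$ from the optimizer, reaching a distance $R$ with $\mu\ll R^2\ll N$ takes at least $(N/\mu)\exp((\Gamma-o(1))N/R^2)$ generations, with probability tending to one. The constant $\Gamma$ is explicit and optimal: it is attained whenever the initial distance is a sufficiently small constant multiple of $\sqrt N$. For $\gamma$ close to one, runs started far away are instead held at a noise floor. An example is given in which the mean value equations of Omeradzic and Beyer predict linear convergence, while the algorithm needs $\exp(\Omega(\sqrt N))$ generations.

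*Keywords:* Evolution strategy; Runtime analysis; Lower bound; Rastrigin function

## 1. Introduction

Progress rate theory predicts the course of an Evolution Strategy (ES) by computing the expected change in one generation and iterating it [2]. Omeradzic and Beyer [8] carried this program over to the Rastrigin function

$$f(\mathbf y)=\sum_{i=1}^N u(y_i),\qquad u(y)=y^2+A(1-\cos\alpha y),\tag{1}$$

whose global minimizer is $\mathbf 0$. They studied the following strategy, in which the mutation strength is tied to the residual distance $R=\|\mathbf y\|$.

**Algorithm 1** (one generation of the $(\mu/\mu_I,\lambda)$-ES with constant $\sigma^*$).

1. Set $\sigma=\sigma^*\|\mathbf y^{(g)}\|/N$ and draw independent standard normal vectors $\mathbf z_1,\dots,\mathbf z_\lambda$.
2. Let $\mathcal S$ contain the indices of the $\mu$ smallest values $f(\mathbf y^{(g)}+\sigma\mathbf z_l)$.
3. Set $\mathbf y^{(g+1)}=\mathbf y^{(g)}+\frac{\sigma}{\mu}\sum_{l\in\mathcal S}\mathbf z_l$.

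In [8], progress rates are derived for large $N$ and large $\mu=o(N)$, and they are iterated with the fluctuation terms set to zero. The effect of fluctuations and the runtime are left open. Approximate models have since been used to describe a noise floor and an escape condition [9], and to estimate that a population of order $\sqrt N\ln N$ gives reliable global convergence [10]. Rigorous results for recombinative strategies include one-generation error bounds on quadratic functions [1], linear convergence on scaling-invariant functions [12], and linear convergence near a local minimum in fixed dimension [6]. These works do not determine how fast a run advances among the local minima of (1).

This speed is determined here for small populations. Three assumptions are made throughout, with $N\to\infty$.

- **(A1)** $A,\alpha>0$ are fixed, $u$ has more than one local minimum, and $u''\ne0$ at its critical points. The last condition excludes only a discrete set of values of $A\alpha^2$.
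- **(A2)** $\vartheta=\mu/\lambda\in(0,1)$ is fixed and $\mu=o(\sqrt N)$. Constant $\mu$ is allowed.
- **(A3)** $\sigma^*=2\gamma\mu\bar c$ with fixed $\gamma\in(0,1)$. Here $\bar c=c_{\mu/\mu,\lambda}$ is the expected mean of the $\mu$ largest of $\lambda$ independent standard normal variates.

The coefficient $\bar c$ is positive and tends to a limit $c_\vartheta>0$ as $\mu\to\infty$. The range of $\gamma$ is exactly the one in which the sphere progress rate $\bar c\sigma^*-\sigma^{*2}/(2\mu)$ is positive [2].

Let $0=w_0<b_1<w_1<\dots<b_J<w_J$ be the nonnegative critical points of $u$, with minima $w_j$ and maxima $b_j$. Define

$$h=2+A\alpha^2,\qquad \Delta_j=u(b_j)-u(w_j),\qquad \Delta=\Delta_1,\qquad \Gamma=\frac{\Delta}{\gamma^2h}.\tag{2}$$

Theorem 1 shows that, from every start at distance $\Omega(\sqrt N)$, reaching a distance $R$ with $\mu\ll R^2\ll N$ takes at least

$$\frac N\mu\exp\Big((\Gamma-o(1))\frac{N}{R^2}\Big)$$

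generations with probability tending to one. If the initial distance is a sufficiently small constant multiple of $\sqrt N$, the exponent is exact, and in probability

$$\big(R^{(g)}\big)^2=(\Gamma+o(1))\,\frac{N}{\ln(\mu g/N)}\qquad\text{for }1\ll\ln(\mu g/N)\ll N/\mu.\tag{3}$$

On these time scales the run neither converges linearly nor stagnates, and its leading constant does not depend on the population size. For $A=1$, $\alpha=2\pi$ and the sphere-optimal $\gamma=1/2$, one has $\Gamma\approx0.127$.

The proof shows that each component moves like a diffusion in the potential $u$, at a temperature that settles at $\gamma^2hR^2/N$. Components in local attractors keep $R$ large. Each one that escapes lowers the temperature and so delays the others.

Several ingredients have precedents. A diffusion limit for mutation and selection with a single individual was derived by Whitelam et al. [14]. Temperatures tied to the current optimality gap go back to Bohachevsky et al. [3]. Exponential escape times are classical for diffusions [5], and the temperature $\Delta/\ln(\mu g/N)$ implied by (3) has the form of Hajek's critical cooling schedule [7]. The task here is to control the actual rank-based algorithm, including its self-generated temperature, over $e^{o(N/\mu)}$ generations.

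Section 2 treats a single generation, and Section 3 bounds the accumulated fluctuations. The temperature is determined in Section 4 and the escape rates in Section 5. Section 6 proves the runtime bounds and compares them with the mean value dynamics. Section 7 lists open questions.

## 2. Local performance measures

The letters $c,C$ denote positive constants that may change from line to line. They depend only on $A,\alpha,\vartheta,\gamma$ and on quantities fixed in the statement at hand, but never on the accuracy parameter $\varepsilon$. "With high probability" (w.h.p.) means with probability tending to one, uniformly over the admitted initial points. The $L^p$ norm of a random variable is written $\|\cdot\|_p$.

For a scalar function $V$, put $\langle V\rangle=N^{-1}\sum_iV(y_i)$. Since $|u''|\le h$,

$$r:=\langle y^2\rangle=R^2/N,\qquad G:=\langle u'^2\rangle\le h^2r.$$

A target level $\rho=\rho(N)$ for $r$ is given, with $\mu/N\ll\rho\ll1$. The step $\mathbf x=\mathbf y^{(g+1)}-\mathbf y^{(g)}$ is written as

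$$\mathbf x=\sqrt{2\eta r}\,\boldsymbol\zeta,\qquad \boldsymbol\zeta=\frac1{\sqrt\mu}\sum_{l\in\mathcal S}\mathbf z_l,\qquad \eta=\frac{2\gamma^2\bar c^2\mu}{N}.$$

The assumptions imply

$$\sigma=\frac{\eta\sqrt{Nr}}{\gamma\bar c}=o(\sqrt r),\qquad \lambda+\ln N+\frac1\rho=o\Big(\frac1\eta\Big).\tag{4}$$

Expectations of one-step quantities are conditional on the current state. Thus $-\mathrm E x_i$ is the first order progress rate of [8].

**Proposition 1.** *In every state, for all measurable $\phi\ge0$ and all $\mathbf v\in\mathbb R^N$,*

$$\mathrm E\,\phi(\boldsymbol\zeta)\le2^\lambda\,\mathrm E\,\phi(\mathbf z_1),\tag{5}$$

$$\|\mathrm E\mathbf x\|\le C\sigma,\qquad \ln\mathrm E\,e^{\mathbf v\cdot(\mathbf x-\mathrm E\mathbf x)}\le C\sigma^2\|\mathbf v\|^2.\tag{6}$$

**Proof.** Summing over the at most $2^\lambda$ possible sets $\mathcal S$ gives (5). For a unit vector $\mathbf v$ and $\theta\ge C$, it follows that

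$$\Pr\{|\mathbf v\cdot\mathbf x|>\theta\sigma\}\le2^{\lambda+1}e^{-\mu\theta^2/2}\le2e^{-\theta^2/4}.$$

Hence $\mathbf v\cdot\mathbf x/\sigma$ has bounded sub-Gaussian norm, which gives (6); see [13, Ch. 2]. □

More precise information is available when the gradient is not too small. It comes from an integration by parts in the spirit of Stein [11], performed along the level sets of $f$ so that the ranking is unaffected.

**Proposition 2.** *Fix $q>0$. Uniformly over states with $G\ge qr>0$, there is a number $\kappa$, common to all components, such that*

$$\mathrm E x_i=-\eta\kappa\,\big(u'(y_i)+O(\sigma)\big),\qquad \kappa=\frac{1+o(1)}{\gamma}\sqrt{\frac rG}.\tag{7}$$

*If in addition $r\ge\rho/2$ and $|y_i|\le w_J+2$, then*

$$\mathrm E\zeta_i^2=1+o(1),\qquad \|\zeta_i\|_p\le Cp\quad(p\ge2).\tag{8}$$

**Proof.** Put $D=\|\nabla f(\mathbf y)\|=\sqrt{NG}$, $\mathbf v=\nabla f(\mathbf y)/D$ and $\omega=\sigma/D=o(N^{-1/2})$. The offspring are ranked by $Q(\mathbf z)=f(\mathbf y+\sigma\mathbf z)/(\sigma D)$. One has $\partial_jQ=v_j+\delta_j$, where $\delta_j$ depends only on $z_j$ and $|\delta_j|\le h\omega|z_j|$. By independence of the $\delta_j$,

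$$\mathbf v\cdot\nabla Q=m+\delta,\qquad m=1+O(\omega\sqrt N)=1+o(1),\qquad \|\delta\|_p\le C\omega\sqrt p,$$

where $m$ is the mean of the left-hand side.

Let $\mathbf e_i$ be the $i$-th unit vector. The field $\mathbf X=(\mathbf v\cdot\nabla Q)\mathbf e_i-(\partial_iQ)\mathbf v$ has zero divergence and is orthogonal to $\nabla Q$. Fix a set $I$ of $\mu$ indices, an index $l\in I$ and a polynomial $\phi$, and put $\zeta^I=\mu^{-1/2}\sum_{k\in I}z_{k,i}$. Let $\Psi$ be a smooth compactly supported function of $Q(\mathbf z_1),\dots,Q(\mathbf z_\lambda)$. Gaussian integration by parts in $\mathbf z_l$ gives

$$\mathrm E\big[\Psi\,\phi(\zeta^I)\,\mathbf z_l\cdot\mathbf X(\mathbf z_l)\big]=\mu^{-1/2}\,\mathrm E\big[\Psi\,\phi'(\zeta^I)\,X_i(\mathbf z_l)\big].$$

No derivative of $\Psi$ appears. The identity therefore extends to bounded measurable $\Psi$, and in particular to the indicator of $\mathcal S=I$. Summing over $l$ and $I$ yields

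$$\mathrm E\Big[\frac{\phi(\zeta_i)}{\sqrt\mu}\sum_{l\in\mathcal S}\mathbf z_l\cdot\mathbf X(\mathbf z_l)\Big]=\mathrm E\Big[\frac{\phi'(\zeta_i)}{\mu}\sum_{l\in\mathcal S}X_i(\mathbf z_l)\Big].\tag{9}$$

Here $\mathbf z\cdot\mathbf X=(m+\delta)z_i-(v_i+\delta_i)\,\mathbf v\cdot\mathbf z$ and $X_i=m+\delta-v_i(v_i+\delta_i)$. Error terms summed over $\mathcal S$ will be bounded by their absolute values summed over all offspring.

For $\phi=1$, Eq. (9) gives $m\,\mathrm Ex_i=v_i\,\mathrm E[\mathbf v\cdot\mathbf x]+O(\sigma\omega)$. The Gaussian Poincaré inequality gives $\|Q-\mathrm EQ-\mathbf v\cdot\mathbf z\|_2\le h\omega\sqrt N=o(1)$. The mean of the $\mu$ smallest of $\lambda$ numbers is $\mu^{-1}$-Lipschitz in the $\ell^1$ norm. Hence $\mathrm E[\mathbf v\cdot\mathbf x]=-(\bar c+o(1))\sigma$, and (7) follows from (4).

Under the additional assumptions, $\sqrt\mu(|v_i|+\omega)=o(1)$. Then (9) takes the form

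$$m\,\mathrm E[\zeta_i\phi(\zeta_i)]=\mathrm E[(m+\xi_1)\phi'(\zeta_i)]+\mathrm E[\xi_2\phi(\zeta_i)],$$

with $\|\xi_1\|_p\le o(1)\sqrt p$ and $\|\xi_2\|_p\le o(1)p$, uniformly in $p$. For even $p$ and $\phi(\zeta)=\zeta^{p-1}$, Hölder's inequality gives $\|\zeta_i\|_p^2\le Cp^{3/2}+Cp\|\zeta_i\|_p$. This proves the moment bound. The choice $\phi(\zeta)=\zeta$ then gives $\mathrm E\zeta_i^2=1+o(1)$. □

## 3. Evolution equations with fluctuations

Time is now measured by $t=\eta g$, up to the horizon $t_{\max}=e^{2\Gamma/\rho}$. Times are rounded to multiples of $\eta$. The symbol $\int_s^tF$ denotes $\eta$ times the sum of $F$ over the generations in $[s,t)$.

A *test function* is a fixed even function $V\in C^3$ with bounded $V''$ and $V'''$. It is *flat* if $|V''(y)|+|V'''(y)|\le Cy^2$. Define

$$\mathcal LV=r\langle V''\rangle+\frac1{\eta N}\sum_iV'(y_i)\,\mathrm Ex_i.$$

Propositions 1 and 2 give

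$$\mathcal LV=r\langle V''\rangle+O\big(\sqrt{r\langle V'^2\rangle}\big)\quad\text{in every state},\tag{10}$$

$$\mathcal LV=\langle rV''-\kappa u'V'\rangle+O\big(\sigma\langle|V'|\rangle\big)\quad\text{if }G\ge cr.\tag{11}$$

**Proposition 3.** *Fix a test function $V$ and $K>1$. Let $k=2$ if $V$ is flat and $k=1$ otherwise. W.h.p., all steps up to $t_{\max}$ satisfy $\max_i|x_i|=o(\sqrt r)$, and*

$$\langle V\rangle_t-\langle V\rangle_s=\int_s^t\Big[\mathcal LV+o\big(\langle V'^2\rangle+r^k\big)\Big]+o(\ell).\tag{12}$$

*This holds uniformly over all $s<t\le t_{\max}$ such that $\ell:=r_s\in[\rho/K,K]$ and $r\in[\ell/K,K\ell]$ on $[s,t)$.*

**Proof.** Fix a small $\varepsilon>0$. By (4), there are $e^{o(1/\eta)}$ generations. By (5),

$$\Pr\{|x_i|>\varepsilon\sqrt r\}\le2^{\lambda+1}e^{-\varepsilon^2/(4\eta)}.$$

A union bound shows that w.h.p. no such step occurs.

Put $\omega_i=1$ if $k=1$, and $\omega_i=\min\{1,y_i^2+r\}$ if $k=2$. Then $|V''(y_i)|\le C\omega_i$ and $N^{-1}\sum_i\omega_i\le2r^{k-1}$. The second order Taylor remainder of $V(y_i+x_i)$ is at most $C\varepsilon\omega_ix_i^2$. Hence, for either sign, the deviation of the increment of $\pm\langle V\rangle$ from $\pm\eta\mathcal LV$ is at most $Y_1+Y_2+C\varepsilon\eta r^k$, where

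$$Y_1=\pm\frac1N\sum_iV'(y_i)(x_i-\mathrm Ex_i),\qquad Y_2=\frac{\eta r}N\sum_i\big(\pm V''(y_i)+C\varepsilon\omega_i\big)(\zeta_i^2-1).$$

Fix $s$ and put $\theta=\varepsilon/(\eta\ell)$. While $r\in[\ell/K,K\ell]$, Eqs. (6) and (5) give

$$\frac{\ln\mathrm Ee^{\theta Y_1}}{\theta}\le C\varepsilon\eta\langle V'^2\rangle,\qquad \frac{\ln\mathrm Ee^{N\theta Y_2}}{N\theta}\le\eta\Big(\frac{\lambda\ell}{\varepsilon N}+C\varepsilon r^k\Big)\le C\varepsilon\eta r^k.$$

The last inequality uses $\lambda/N=o(\rho)$.

Apply the maximal inequality to the corresponding exponential supermartingales, stopped when $r$ leaves this range. Except with probability $2e^{-\varepsilon^2/\eta}$, the partial sums of $Y_1$ and $Y_2$ never exceed the sums of these bounds by more than $\varepsilon\ell$. A union bound over $s$ and both signs is therefore possible. Letting $\varepsilon$ tend to zero sufficiently slowly finishes the proof. □

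Every test function satisfies $\langle V'^2\rangle\le Cr$. Thus the errors in (11) and in the integrand of (12) are $o(r)$, and one step changes $\langle V\rangle$ by $o(r)$.

The notation $\frac{d}{dt}\langle V\rangle\le F$ will mean that the integrand in (12) is at most $F$. Suppose that $r=\Theta(\ell)$ on $[s,t]$, and that $\frac d{dt}\langle V\rangle\le-v<0$ whenever $\langle V\rangle>b$. Applying (12) after the last visit to $\{\langle V\rangle\le b\}$, or from $s$ if there is none, gives

$$\langle V\rangle_t\le\max\{b,\ \langle V\rangle_s-v(t-s)\}+o(\ell).\tag{13}$$

## 4. Relaxation of the temperature

By (11), the components move at the temperature $r/\kappa$. This section shows that for small $r$ it approaches $\gamma^2hr$ and stays close to that value.

First the barriers of $u$ are compared. On the first half of each cosine period in $(0,\infty)$, one has $u'>A\alpha|\sin\alpha y|$. On the second half, $u'$ is convex, positive at both ends, and larger than $-A\alpha|\sin\alpha y|$. The integral of $A\alpha|\sin\alpha y|$ over a half period is $2A$. Since $u'(y+2\pi/\alpha)>u'(y)$, it follows that

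$$\Delta_J<\dots<\Delta_1=\Delta<2A<u(b_j)-u(w_{j-1})\qquad(1\le j\le J).\tag{14}$$

Fix $d\in(0,1/4)$ such that the intervals of radius $4d$ around the critical points are disjoint. Take it small enough that $u(b_j)-u(w_{j-1}+2d)>2A$ and $u(w_j+3d)<u(b_j)$ for all $j$.

Three smooth test functions are used.

- $P=(y\chi(y))^2$ measures the central attractor. Here $\chi$ is an even cutoff with values in $[0,1]$, equal to 1 on $[-d,d]$ and to 0 outside $[-2d,2d]$. Put $a=\langle P\rangle$.
- $M$ measures the other attractors. It is nondecreasing on $[0,\infty)$, constant near each critical point and on $[w_J,\infty)$, and $M(w_j)=w_j^2$.
- $W\ge0$ measures the distance from the local minima. It is a positive multiple of $(y-w)^6$ near each local minimum $w$ of $u$, and of $y^2$ for large $|y|$. Furthermore, $u'W'>0$ wherever $u'\neq0$, and $W''(b_j)<0$. It is scaled so that $|M'|\le|W'|/2$.

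Put $\psi=(\langle W\rangle/r)^{1/6}$. If $|\phi|\le C|y|^{5/3}W^{1/6}$, Hölder's inequality gives $\langle\phi\rangle=O(\psi r)$. Checking this condition at the local minima and at infinity yields

$$\begin{aligned}r&=a+\langle M\rangle+O(\psi r),& G&=h^2a+O(\psi r),\\ \langle yu'\rangle&=ha+O(\psi r),& \langle P'u'\rangle&=2ha+O(\psi r).\end{aligned}\tag{15}$$

A state is called *$\varepsilon$-settled* if $\psi\le\varepsilon$ and $|a-\gamma^2r|\le\varepsilon r$.

**Proposition 4.** *There is a constant $K_1$ with the following property. Fix a small $\varepsilon>0$, a sufficiently small $\bar\rho>0$ depending on $\varepsilon$, and $\rho_1>0$. Suppose that $\rho_1\le r_0\le\bar\rho/K_1$. Let $t_{\rm end}$ be the minimum of $t_{\max}$ and the first time at which $r\notin(\rho,\bar\rho]$. Then there is a stopping time $t_1$ such that w.h.p.:*

1. *$t_1$ is bounded, and on $[0,t_1]$ the value $r$ is bounded away from zero and at most $\bar\rho/2$. The bounds may depend on $\varepsilon$ and $\rho_1$.*
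2. *All states in $[t_1,t_{\rm end}]$ are $\varepsilon$-settled.*

**Proof.** The argument is deterministic on the event of Proposition 3, taken for finitely many test functions and a large $K$. All intervals are cut off at $t_{\rm end}$.

*Step 1: the gradient is not small.* By (10), $|\mathcal L[y^2]|\le Cr$. Hence there is a constant $t_*>0$ such that $r$ changes by at most a factor 2 within time $2t_*$.

Take $V=P-2q_0y^2$ with a small constant $q_0\le t_*/4$. Note that $P'^2\le CP$ and $\langle P''\rangle=2+O(r)$. Whenever $\langle V\rangle<0$, Eq. (10) gives

$$\frac d{dt}\langle V\rangle\ge r\big(2-Cr-C\sqrt{q_0}-o(1)\big)\ge r.$$

Apply (13) to $-V$ on $[t-t_*,t]$. It shows that $a\ge q_0r$ at every time $t\ge t_*$. Only such times are considered from now on. Since $u'^2\ge cP$, Eq. (11) applies, and

$$\frac{1-o(1)}{\gamma h}\le\kappa\le C.\tag{16}$$

*Step 2: three slowly varying quantities.* Let $V$ be one of the flat functions $W$, $W+M$, $W-M$. Then $V'=\omega u'$ with $0\le\omega(y)\le C\min\{1,y^2\}$. Therefore

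$$\langle V'^2\rangle\le C\langle u'V'\rangle,\qquad \sigma\langle|V'|\rangle\le C\sigma\sqrt{r\langle u'V'\rangle}=o\big(r^2+\langle u'V'\rangle\big).$$

For small $r$, the pointwise inequality

$$rV''-\frac{u'V'}{2h}\le-crW+Cr^3$$

holds. Indeed, at a small distance $\delta$ from a minimum, the left-hand side is at most $Cr\delta^4-c\delta^6\le C'r^3-c\delta^6/2$. Near a maximum, $V''\le-c$. Elsewhere, $u'V'\ge c(1+y^2)$ and $V''\le C$. Since $\kappa\ge1/h$ for large $N$, it follows that

$$\frac d{dt}\langle V\rangle\le-cr\langle W\rangle+Cr^3+o(r^2).\tag{17}$$

*Step 3: confinement.* There is a constant $K_0\ge4$ such that the following holds for each fixed $S$, provided $\bar\rho$ is small enough. With $\ell=r_s$, the first exit of $r$ from $[\ell/K_0,K_0\ell]$ during $[s,s+S/\ell]$ cannot be upward. If the state at time $s$ is $\varepsilon$-settled, there is no exit at all during this interval.

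To see this, note that by (17) the quantities $\langle W\pm M\rangle$ increase by at most $CK_0^3S\ell^2+o(\ell)$ up to the exit. This is an arbitrarily small multiple of $\ell$. In particular $\langle W+M\rangle\le C\ell$, with $C$ independent of $K_0$ and $S$.

Outside any neighborhood of zero, $W+M\ge cy^2$. Hence $yu'(y)\ge\sqrt\gamma\,hy^2-C(W+M)$ for all $y$. By (11) and (16),

$$\frac{dr}{dt}\le2\big(1-\gamma^{-1/2}+o(1)\big)r+C\ell.$$

Thus (13) excludes an upward exit when $K_0$ is large. If the state at time $s$ is settled, then (15) gives $\langle M-W\rangle_s\ge(1-\gamma^2-C\varepsilon)\ell$. Consequently $Cr\ge\langle M\rangle\ge(1-\gamma^2)\ell/2$ up to the exit, which excludes a downward exit as well.

*Step 4: relaxation.* There is $S=S(\varepsilon)$ such that, for small $\bar\rho$, any interval of length $S/\ell$ on which $r\in[\ell/K_0,K_0\ell]$ ends in an $\varepsilon$-settled state.

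Let $\varepsilon'$ be a small constant multiple of $\varepsilon$. Initially $\langle W\rangle\le C\ell$. By (17), $\langle W\rangle$ decreases at a rate of at least $c\varepsilon'^6\ell^2$ whenever it exceeds $\varepsilon'^6\ell/(2K_0)$. For large $S$, Eq. (13) therefore gives $\psi\le\varepsilon'$ on the second half of the interval.

On that half, put $q=\sqrt{a/r}\in[\sqrt{q_0},1]$. By (7) and (15), $\kappa=(1+O(\varepsilon'))/(\gamma hq)$. Both $\mathcal LP$ and $\mathcal L[y^2]$ then equal $2r(1-q/\gamma)+O(\varepsilon'r)$. For $V=P-\gamma^2y^2$ one has $\langle V\rangle=r(q^2-\gamma^2)$, so that

$$\mathcal LV=-\frac{2(1-\gamma^2)}{\gamma(q+\gamma)}\langle V\rangle+O(\varepsilon'r).$$

Applying (13) to $\pm V$ gives $|\langle V\rangle|\le C\varepsilon'r$ after a further time $O(1/\varepsilon')$. This proves the claim.

*Step 5: a positive fraction of the components leaves the central attractor.* With $\xi_+=\max\{\xi,0\}$, define the test function

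$$B(y)=\Big(1-\big((w_1-|y|)_+/d\big)^4\Big)_+^4.$$

It equals 1 for $|y|\ge w_1$ and 0 for $|y|\le w_1-d$. The claim is that $\langle B\rangle\ge p_0$ at some time $s_0\in[t_*,2t_*]$, where $p_0>0$ depends on $\rho_1$ but not on $N$.

For a large constant $\theta$, choose a test function $V$ that equals $\cosh\theta y$ on $[-w_1,w_1]$, is constant outside a compact set, and satisfies $1\le V\le2e^{\theta w_1}$. Since $r\ge\rho_1/2$ on the time interval considered,

$$rV''-\kappa u'V'\ge\rho_1\theta^2V/3-C_\theta B.$$

If $\langle B\rangle<p_0$ throughout and $p_0$ is small, then $\frac d{dt}\langle V\rangle\ge\rho_1\theta^2\langle V\rangle/4$. Gronwall's inequality gives $\langle V\rangle_{2t_*}\ge\frac12e^{\rho_1\theta^2t_*/5}$. For large $\theta$ this exceeds $\max V$, a contradiction.

*Step 6: a settled state is reached.* One has $-u'B'\ge0$ everywhere, and for small $r$,

$$rB''-\kappa u'B'\ge-Cr^2B.\tag{18}$$

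At a small distance $\delta$ below $w_1$, the left-hand side is at least $-Cr\delta^2+c\delta^4\ge-C'r^2$, while $B\ge1/2$. Near $w_1-d$ one has $B''\ge0$. In between, $-u'B'\ge c$. This proves (18).

Let $s_{k+1}$ be the first time after $s_k$ at which $r\le r_{s_k}/2$. Suppose that $s_{k+1}-s_k\le S/r_{s_k}$ for all $k<k_0$, where $k_0$ is fixed. By Step 3,

$$\int_{s_0}^{s_{k_0}}r^2\le2K_0^2Sr_{s_0},$$

which is small when $\bar\rho$ is small. Integrating (18) from the last time at which $\langle B\rangle\ge p_0$ gives $\langle B\rangle\ge p_0/2$ at time $s_{k_0}$. On the other hand, $\langle B\rangle\le Cr\le C2^{-k_0}$ at that time. This is impossible for large $k_0$.

Hence for some $k<k_0$, the value $r$ stays in $[r_{s_k}/2,K_0r_{s_k}]$ for time $S/r_{s_k}$. By Step 4, a settled state is reached in bounded time. Until then, $r$ is bounded away from zero and at most $2K_0r_0$.

*Step 7: persistence.* Suppose that the state at a time $s\ge t_*$ is settled. Step 3, used with $(1+K_0)S$, and Step 4 show that all states in

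$$[s+S/r_s,\ s+(1+K_0)S/r_s]$$

are settled. Repeat the argument from $s'=s+S/r_s$. Since $r_{s'}\ge r_s/K_0$, successive intervals leave no gap. The proposition follows with $K_1=4K_0^2$ and $t_1=s+S/r_s$, where $s\ge t_*$ is the first settled time. □

## 5. Escape from the local attractors

Let $n_j$ be the fraction of components with $|y_i|>b_j$, and put $n_{J+1}=0$. For $1\le j\le J$, let $p_j$ be the fraction with $\big||y_i|-w_j\big|\le d$. The fraction farther than $d$ from all local minima is at most $C\langle W\rangle$. In an $\varepsilon^5$-settled state, (7) and (15) therefore give

$$\begin{gathered}(1-\gamma^2)r=\sum_{j=1}^J(w_j^2-w_{j-1}^2)\,n_j+O(\varepsilon^5r),\\ n_j=\sum_{k\ge j}p_k+O(\varepsilon^5r),\qquad \kappa=\frac{1+O(\varepsilon^5)}{\gamma^2h}.\end{gathered}\tag{19}$$

Thus a small fraction $\Theta(r)$ of the components carries a share of about $1-\gamma^2$ of $R^2$. Further progress requires these components to cross barriers.

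From now on, "settled" means $\varepsilon^5$-settled. A *stage* starts at a stopping time $s$ in a settled state with level $\ell=r_s\in[\rho,\bar\rho]$. It ends when $r\le(1-\varepsilon^2)\ell$ for the first time. Its inverse temperature is $\beta=1/(\gamma^2h\ell)$.

The following inequality of Dubins and Savage [4] is needed. If $(Y_n)$ is a square-integrable martingale with $Y_0=0$ and conditional increment variances $v_k$, then for $\theta_1,\theta_2>0$,

$$\Pr\Big\{Y_n\ge\theta_1+\theta_2\sum_{k\le n}v_k\text{ for some }n\Big\}\le\frac1{1+\theta_1\theta_2}.\tag{20}$$

**Proposition 5.** *There is a constant $C_1$ such that the following holds for small $\varepsilon$ and sufficiently small $\bar\rho$ depending on $\varepsilon$. Except with conditional probability $O(\eta/(\varepsilon^6\ell))$, every time $t$ of a stage (its end included) for which all states in $[s,t]$ are settled satisfies*

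$$t-s\le e^{\beta(\Delta+2C_1\varepsilon)},\qquad r_t\le(1+C\varepsilon^5)\ell,\tag{21}$$

$$n_j(t)\le n_j(s)+C\varepsilon^5\ell-e^{-\beta(\Delta_j+C_1\varepsilon)}\int_s^tp_j\qquad(1\le j\le J),\tag{22}$$

$$n_1(t)\ge n_1(s)-C\varepsilon^5\ell\qquad\text{if }t-s\le e^{\beta(\Delta-C_1\varepsilon)}.\tag{23}$$

**Proof.** The fractions $n_j$ are approximated by tilted versions of the scale function of a one-dimensional diffusion. Since $\bar\rho$ is small, $\beta$ may be assumed large in terms of $\varepsilon$.

*Construction.* For $1\le j\le J$, let $\chi_j$ be a smooth cutoff supported in $I_j=[w_{j-1}+d,w_j+3d]$ and equal to 1 on $[w_{j-1}+2d,w_j+2d]$. Choose a smooth $U_j$ on $I_j$ such that

- $U_j=u-u(b_j)$ up to $w_j+d$,
- $U_j'\le u'$ throughout, and
- $U_j\le-2A$ from $w_j+2d$ on.

Put $H_j=U_j-\varepsilon y$ and $D_j=2A$.

For $j=0$, let $\chi_0$ be supported in $I_0=[d,w_1]$ and equal to 1 on $[2d,w_1-\varepsilon]$. Put $H_0=u-u(b_1)+\varepsilon y$ and $D_0=\Delta$. Define

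$$V_j(y)=\pm\frac1{Z_j}\int_0^{|y|}\chi_j(\xi)e^{\beta H_j(\xi)}\,d\xi,\qquad Z_j=\int_0^\infty\chi_j(\xi)e^{\beta H_j(\xi)}\,d\xi,$$

with the minus sign only for $j=0$.

The maximum of $H_j$ on $I_j$ is $O(\varepsilon)$. It is attained near the barrier top, where $\chi_j=1$. As $H_j$ is Lipschitz, $c/\beta\le Z_je^{-\beta\max H_j}\le C$. Hence $|V_j'|\le C\beta$, and for $j\ge1$,

$$V_j'\ge e^{-\beta(\Delta_j+C\varepsilon)}\quad\text{on }[w_j-d,w_j+d].\tag{24}$$

Where $\chi_j\ne1$, the first three derivatives of $V_j$ are bounded by $\nu_j:=e^{-\beta(D_j-C\varepsilon)}$. Within distance $d$ of the local minima, $|V_j|$ differs by at most $e^{-c\beta}$ from the indicator of $|y|>b_{\max\{j,1\}}$. In settled states, therefore,

$$\langle V_j\rangle=n_j+O(\varepsilon^5(r+\ell))\quad(j\ge1),\qquad \langle V_0\rangle=-n_1+O(\varepsilon^5(r+\ell)).\tag{25}$$

*One generation.* Drop the index $j$ and consider a settled state with $|r/\ell-1|\le\varepsilon^2$. Put $\Lambda=|V'|+\nu$. Then $|V''|\le C\beta\Lambda$ and $|V'''|\le C\beta^2\Lambda$. In particular, $\Lambda(y+x)\le\Lambda(y)e^{C\beta|x|}$.

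The remainder $\mathcal R_i=V(y_i+x_i)-V(y_i)-V'(y_i)x_i$ satisfies

$$\mathrm E\mathcal R_i=\eta\big(rV''(y_i)+o(\Lambda(y_i))\big),\qquad \|\mathcal R_i\|_2\le C\eta\Lambda(y_i).\tag{26}$$

For $|y_i|\le w_J+2$, this follows from Taylor's formula and (8). Indeed, $r\beta=\Theta(1)$ and $\beta|x_i|=O(\sqrt{\eta/\rho})|\zeta_i|=o(1)|\zeta_i|$, while (8) bounds a fixed exponential moment of $|\zeta_i|$. For the other components, $|\mathcal R_i|\le1$, and $\mathcal R_i=0$ unless $|x_i|\ge1$. By (4) and (5), that event has probability at most $2^{\lambda+1}e^{-1/(4\eta r)}\le\eta^2\nu^2$.

By (19), $\kappa=r\beta(1+O(\varepsilon^2))$. At points $y>0$ where $\chi=1$,

$$rV''-\kappa u'V'=r\beta V'\big(H'-u'+O(\varepsilon^2)\big)\le-c\varepsilon|V'|.$$

The same bound holds at $-y$. At all other points the left-hand side is $O(\nu)$. By (7) and (26), the increment of $\langle V\rangle$ thus has mean at most

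$$\eta\big(-c\varepsilon\langle|V'|\rangle+C\nu\big).$$

By (6), (26) and Minkowski's inequality, its variance is at most

$$C\eta^2r\langle V'^2\rangle+C\eta^2\langle\Lambda\rangle^2\le C\eta^2\big(\langle|V'|\rangle+\nu\big).$$

Here $r|V'|\le C$ was used, together with $\langle\Lambda\rangle\le C$. The latter holds because $V'$ vanishes on $[-d,d]$, so that $\langle|V'|\rangle\le C\beta r/d^2$.

*Many generations.* Stop the process when it leaves the set of settled states with $|r/\ell-1|\le\varepsilon^2$. Apply (20) to the martingale part of $\langle V\rangle$, with $\theta_1=\varepsilon^5\ell$ and $\theta_2$ a small multiple of $\varepsilon/\eta$. Except with the stated probability, all $J+1$ functions satisfy

$$\langle V\rangle_t\le\langle V\rangle_s+\varepsilon^5\ell-c\varepsilon\int_s^t\langle|V'|\rangle+C\nu(t-s)\tag{27}$$

up to and including the stopping time.

Choose $C_1$ large, and consider first the times with $t-s\le2e^{\beta(\Delta+2C_1\varepsilon)}$. Since $2A>\Delta$, one has $\nu_j(t-s)\le\varepsilon^5\ell$ for $j\ge1$ and small $\varepsilon$. Equations (19), (25) and (27) give $r_t\le(1+C\varepsilon^5)\ell$. Hence the process is not stopped by an increase of $r$. Together with (24), they also give (22).

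Before the stage ends, $\sum_jp_j\ge c\ell$ by (19). Summing (22) over $j$ gives $t-s\le Ce^{\beta(\Delta+C_1\varepsilon)}\le e^{\beta(\Delta+2C_1\varepsilon)}$. The provisional time limit is therefore never reached, and (21) follows. Finally, (27) for $V_0$ gives (23). □

## 6. Runtime and limits of the mean value dynamics

Let $\tau(\rho)$ be the first generation with $R^2\le\rho N$.

**Theorem 1.** *Assume (A1)–(A3), and let $\Gamma$ be given by (2). There is $\rho_0>0$, depending only on $A,\alpha,\vartheta,\gamma$, with the following property. Fix $\rho_1,\delta>0$, let $\mu/N\ll\rho\ll1$, and let the initial point be arbitrary with $\|\mathbf y^{(0)}\|^2\ge\rho_1N$.*

*(a) W.h.p.,*

$$\tau(\rho)\ge\frac N\mu\exp\Big((1-\delta)\frac\Gamma\rho\Big).$$

*(b) If also $\|\mathbf y^{(0)}\|^2\le\rho_0N$, then w.h.p.,*

$$\tau(\rho)\le\frac N\mu\exp\Big((1+\delta)\frac\Gamma\rho\Big).$$

*(c) Under the condition of (b), let $g=g(N)$ be such that $L=\ln(\mu g/N)$ satisfies $1\ll L\ll N/\mu$. Then $(R^{(g)})^2L/N\to\Gamma$ in probability.*

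**Proof.** Fix a small $\varepsilon$. Choose $\bar\rho=\bar\rho(\varepsilon)$ so that Proposition 5 applies, and Proposition 4 applies with $\varepsilon^5$ in place of $\varepsilon$. Assume at first that $r_0\le\bar\rho/K_1$.

A *chain* is a sequence of consecutive stages, started at a stopping time and continued until $t_{\rm end}$. Its levels decrease geometrically and are at least $\rho$. The exceptional probabilities in Proposition 5 thus sum to $O(\varepsilon^{-8}\eta/\rho)=o(1)$. Only four chains are used below, so w.h.p. (21)–(23) hold in all their stages.

*Upper bound.* Start a chain at $t_1$. By (21), $r$ stays below $\bar\rho$. There are $O(\varepsilon^{-2}\ln(1/\rho))$ stages, each with $\beta\le1/(\gamma^2h\rho)$. Their total duration is less than $t_{\max}/2$. Hence $t_{\rm end}=\eta\tau(\rho)$ and

$$\eta\,\tau(\rho)\le e^{(1+C\varepsilon)\Gamma/\rho}.\tag{28}$$

Moreover, on $[t_1,t_{\rm end}]$ the value $r$ never exceeds an earlier value by more than a factor $1+2\varepsilon^2$.

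*The outer attractors empty first.* The next claim is that $n_2=O(\varepsilon^3\rho)$ from the first time with $r\le2\rho$ until $t_{\rm end}$. This is trivial for $J=1$, so let $J\ge2$.

By (19), there is a constant $K_2\ge1$ with $r/K_2\le n_1\le K_2r$ in settled states. Let $s_1$ and $s_2$ be the first times with $r\le8K_2^2\rho$ and $r\le2\rho$, respectively. Since a step changes $r$ by $o(r)$,

$$n_1(s_1)\ge4K_2\rho,\qquad n_1(s_2)\le2K_2\rho.$$

Start a chain at $s_1$ and cut it off at $s_2$. It has $O(\varepsilon^{-2})$ stages. If each lasted at most $e^{\beta(\Delta-C_1\varepsilon)}$, then by (23) $n_1$ would decrease by only $O(\varepsilon^3\rho)$. So some stage lasts longer.

Summing (22) over $j\ge2$ shows that, at some time in that stage,

$$\sum_{j\ge2}p_j\le C\rho\,e^{-\beta(\Delta-\Delta_2-2C_1\varepsilon)}=o(\rho),$$

where (14) was used. By (19), the first time $s_3\ge s_1$ with $n_2\le\varepsilon^3\rho$ therefore satisfies $s_3\le s_2$. A chain started at $s_3$ has $O(\varepsilon^{-2})$ stages, and by (22) each raises $n_2$ by at most $C\varepsilon^5\rho$. This proves the claim.

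*Lower bound.* Consider the stage that starts at the first time with $r\le(1+2\varepsilon^2)\rho$. It ends while $r>\rho$, and during it $r$ falls by at least $\varepsilon^2\rho$. By (19) and the claim, $n_1$ falls by at least $c\varepsilon^2\rho-C\varepsilon^3\rho$. For small $\varepsilon$, Eq. (23) then forces the stage to last longer than $e^{\beta(\Delta-C_1\varepsilon)}$. Hence

$$\eta\,\tau(\rho)\ge e^{(1-C\varepsilon)\Gamma/\rho}.\tag{29}$$

*General initial points.* Put $\rho_2=\min\{\rho_1/2,\bar\rho/K_1\}$. If the level $\rho_2$ is not reached by $t_{\max}$, the bound in (a) holds. Otherwise, by the step bound of Proposition 3, it is first reached with $r\in[\rho_2/2,\rho_2]$, apart from an event of probability $o(1)$. The strong Markov property and (29) prove (a), since $\eta=\Theta(\mu/N)$ and $\varepsilon$ is arbitrary.

For (b), fix one admissible $\varepsilon_0$ and put $\rho_0=\bar\rho(\varepsilon_0)/K_1$. The upper bound argument with $\varepsilon_0$ shows that the constant level $\rho_2$ is reached in bounded time, since only boundedly many stages of bounded duration are needed. From there, (28) applies with $\varepsilon$.

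For (c), take a small $\delta$ and put $\rho_\pm=(1\pm\delta)\Gamma/L$. By (a) and (b), w.h.p. $\tau(\rho_+)\le g<\tau(\rho_-)$. The observation after (28), used with the target $\rho_-$, gives $\rho_-<(R^{(g)})^2/N\le(1+2\varepsilon^2)\rho_+$. Both $\delta$ and $\varepsilon$ are arbitrary. □

Part (a) implies that, w.h.p., no prescribed budget of $e^{o(N/\mu)}$ generations brings the parent within a bounded distance of the optimizer. Part (b) shows that $\Gamma$ cannot be replaced by a larger constant in (a).

The restriction on the initial distance in (b) cannot be dropped for all $\gamma$. The next theorem establishes a noise floor of the kind modeled in [9].

**Theorem 2.** *Assume (A1)–(A3) and put $r_*=2A^2\alpha^2$. There is $\gamma_1<1$, depending only on $A$ and $\alpha$, with the following property. If $\gamma>\gamma_1$ and $\|\mathbf y^{(0)}\|^2\ge2r_*N$, then w.h.p. $R^2\ge r_*N/2$ throughout any prescribed number $e^{o(N/\mu)}$ of generations.*

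**Proof.** Choose $\rho$ so that $t_{\max}$ covers the given budget. The constants below are independent of $\gamma\in[1/2,1)$. In states with $r\in[r_*/2,2r_*]$, one has $\sqrt G\ge2\sqrt r-A\alpha\ge\sqrt r$, so (11) applies.

Put $m=\langle(\kappa u'-y)^2\rangle^{1/2}$. Since $\kappa^2G=r/\gamma^2+o(1)$,

$$\mathcal L[y^2]=m^2-(\gamma^{-2}-1)r+o(1).$$

Let $\phi$ be a nonzero smooth even function with values in $[0,1]$, supported in $b_1\le|y|\le w_1$. On this set $yu'\le0$, so $\langle\phi\rangle\le m/b_1$. Let $\bar\phi>0$ be the mean of $\phi$ under $\mathcal N(0,r_*)$. Define $V$ by $V(0)=0$ and

$$V'(y)=-\frac{e^{y^2/(2r_*)}}{r_*}\int_y^\infty\big(\bar\phi-\phi(\xi)\big)e^{-\xi^2/(2r_*)}\,d\xi.$$

Then $V$ is even and solves Stein's equation $r_*V''-yV'=\bar\phi-\phi$. Its first three derivatives are bounded, because for large $y$ the function $V'$ is a multiple of a rescaled Mills ratio. Hence $\mathcal LV\ge\bar\phi-Cm-C|r-r_*|-o(1)$.

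For $U=y^2+\varepsilon V$ one has $\langle U\rangle=(1+O(\varepsilon))r$. In the strip $|\langle U\rangle-r_*|\le\varepsilon$, therefore,

$$\mathcal LU\ge m^2-C\varepsilon m+\varepsilon\bar\phi-C\varepsilon^2-C(1-\gamma)-o(1)\ge\varepsilon\bar\phi/2.$$

The last inequality holds if $\varepsilon$ is chosen small and then $\gamma_1$ close to one. The run starts above the strip. By Proposition 3 it can neither jump over the strip nor traverse it downward. □

The results can now be compared with the deterministic dynamics of [8, Eqs. (156), (160)]. These read

$$\big(y_i^{(g+1)}\big)^2=y_i^2-\frac{2c_\vartheta\sigma^2y_i}{D_Q}\Big(2y_i+e^{-(\alpha\sigma)^2/2}A\alpha\sin\alpha y_i\Big)+\frac{\sigma^2}\mu,\tag{30}$$

where $y_i=y_i^{(g)}$ and $D_Q^2=\operatorname{Var}f(\mathbf y+\sigma\mathbf z_1)$.

**Proposition 6.** *Assume (A1)–(A3) and $\mu\to\infty$. Let $\mathbf y^{(0)}=(y_*,\dots,y_*)$ with fixed $y_*\in(0,b_1)$. Then the iteration (30) converges linearly to $\mathbf 0$ and reaches $R^2\le\rho N$ after $O((N/\mu)\ln(1/\rho))$ generations.*

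**Proof.** All components keep a common value $y$. Uniformly for $0<y\le y_*$, one has $\sigma=o(y)$ and $u'(y)\ge cy$. Hence the bracket in (30) equals $(1+o(1))u'(y)$, and

$$D_Q=\sqrt N\big(\sigma u'(y)+O(\sigma^2)\big)=(1+o(1))\sigma\sqrt N\,u'(y).$$

By (4), each iteration multiplies $y^2$ by $1-2\eta(\gamma^{-1}-1+o(1))$. □

This initial point lies in the attraction basin of the global minimizer, and it satisfies the equipartition assumption of [8] exactly. The population satisfies $\mu\to\infty$ and $\mu=o(N)$, as required there.

For example, take $\mu=\Theta(N^{1/4})$ and the target $R^2\le\sqrt N$. Equation (30) predicts $O(N^{3/4}\ln N)$ generations. By Theorem 1(a), Algorithm 1 needs at least $\exp((\Gamma-o(1))\sqrt N)$ generations w.h.p. The cause is visible in Step 5 of Proposition 4: fluctuations carry a positive fraction of the components out of the central attractor, whereas (30) keeps all components equal.

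## 7. Conclusion and outlook

Under (A1)–(A3), a runtime lower bound with an optimal constant in the exponent has been obtained for all initial distances $\Omega(\sqrt N)$. For given $\gamma$, the constant depends only on the curvature at the optimizer and on the depth of the first local attractor. Enlarging the population within $o(\sqrt N)$ does not change it.

The bound also marks a limit of the mean value approach. The agreement with simulations reported in [8] was observed for $\mu$ comparable to $N$, which is outside the range treated here. Proposition 6 shows that this agreement does not extend to all large populations with $\mu=o(N)$.

Several questions remain open. The results are asymptotic, and no numerical value of $\rho_0$ has been derived. It is not decided here whether, for small $\gamma$, runs started far away pass the noise floor and then follow (3). The final phase $R^2=O(\mu)$, populations of order $\sqrt N$ and larger, and adaptive step-size rules also require further analysis.
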